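# On the Demand Types That Admit Edge Removal and Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A demand type specifies which messages share a source node and which sinks want each message. We classify all finite demand types by three properties, each required on every acyclic network of error-free links, with vanishing error probability. First, removing capacity $\delta$ from one edge always costs at most a constant times $\delta$ per message if and only if the type has a single source node or is a multicast. Every other type fails, even one with two messages and two sinks. Second, linear codes always achieve capacity if and only if the type is a multicast, a single-source two-level multicast, or a single-source type in which each message omits at most one sink and at most three sinks are ever omitted. This boundary comes from a four-sink network on which a nonlinear code beats all linear codes. Third, the cut-set bound is always tight for exactly the same types, with two in place of three.

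## I. Problem Statement

Jalali, Effros, and Ho [1] ask whether lowering the capacity of one error-free link by $\delta$ can cost more than $\delta$ in each rate. They list three general situations in which it cannot: the cut-set bound is tight, the code is linear, or all messages start at one node. They also observe that for most demand types neither the capacity nor a simple sufficient family of codes is known.

We determine how far their list reaches. Fix a demand type and let the acyclic network vary. When does the edge removal property always hold? When do linear codes always suffice? When is the cut-set bound always tight? Theorem 1 answers all three questions, for any number of messages and sinks.

Two constructions do most of the work. One shows that edge removal fails, by an arbitrarily large factor, for every demand type not covered in [1]. The other shows that linear codes fail for one source node and four sinks, each of which wants all messages but one.

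## II. Notation

Logarithms are to base 2. We write $X_{<i}=(X_1,\dots,X_{i-1})$ and define $X_{>i}$ likewise. The componentwise positive part of $\mathbf x$ is $\mathbf x^+$, and $\mathbf 1$ is the all-ones vector. Angle brackets denote spans, taken over $\mathbb Z$ for vectors in $\mathbb Z^3$. For four random variables, put
$$\Delta(c,d;a,b)=I(c;d|a)+I(c;d|b)+I(a;b).$$

## III. System Model

A network is a finite directed acyclic graph with capacities $C_e\ge 0$. In a code of blocklength $n$, the messages $M_s$ are independent and uniform, with rates $R_s$. Edge $e$ carries one of at most $2^{nC_e}$ values, computed from the messages and incoming edges at its tail. The capacity region $\mathcal R$ is the closure of the set of rate vectors achievable with error probability tending to zero as $n\to\infty$. Let $R_\Sigma=\sum_sR_s$.

A code is *linear* if its alphabets are vector spaces over a finite field and its encoders are linear. It is *additive* if its alphabets are finite abelian groups and its encoders are homomorphisms. Decoders are unrestricted. Additive codes include linear codes over rings and modules, and time sharing between fields.

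A *demand type* is a finite set of messages, each with a source node $\alpha(s)$ and a nonempty set $T(s)$ of sinks. In a network of that type, the source nodes and sinks are distinct nodes. Coinciding terminals can be separated by links of large capacity, so our positive results cover them too. A type is

- *multicast* if all the sets $T(s)$ are equal;
- *single-source* if $\alpha$ takes one value $v_0$;
- *two-level* if it is single-source and each $T(s)$ has at most one sink outside $\bigcap_{s'}T(s')$;
- *all-but-one of order $k$* if it is single-source, each $T(s)$ omits at most one sink, and exactly $k$ sinks are omitted by some message.

The *cut-set bound* says that, for every set of nodes, the total rate of the messages that start inside it and are wanted outside it is at most the capacity leaving it.

A type has the *edge removal property with constant $\kappa$* if the following holds on every network of that type. Whenever $\mathbf R\in\mathcal R$ and one capacity is lowered by $\delta$, the vector $(\mathbf R-\kappa\delta\mathbf 1)^+$ lies in the new capacity region.

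In our constructions every named edge has its own head, with no other input. A node *sees* the edge if it is joined to that head by a link of large capacity. An edge is *computed from* a list of edges if its tail sees exactly those edges.

## IV. Prior Work

Linear codes meet the cut-set bound for multicast and two-level types [3], [4], and for one source node with two sinks [5]. They are insufficient in general [6]. They are also insufficient for two unicasts [7], even when one sink knows the other message [8]; this is the two-unicast-Z problem. Lehman and Lehman [9] classify coarse families of types by scalar-linear complexity. Generalized cut-set bounds give the capacity of three-sink combination networks [10].

The edge removal question was posed in [2], which settles single-source types. There are positive results for abelian group codes [11] and, with a network-dependent constant, for undirected networks [12]. The question is tied to zero-error capacity [13] and to strong converses [14]. The property is known to fail for noisy multiple access channels [15].

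We use two published tools: the rank formula of Iwata and Murota [16], and the inequality of Makarychev, Makarychev, Romashchenko, and Vereshchagin [17]. We also borrow several ideas.

- Combining two field characteristics goes back to [6].
- Masking one message by another is the method of [7], [8].
- Forcing entropies by a network is the method of [18].
- Conditioning on $(X_{<i},Y_{>i})$ and two partial sums comes from the XOR lemma of [19].

## V. Results

We treat the families of types in turn and assemble them in Section V-G.

### A. Sorting the Demand Types

Call two messages $(M,M')$ a *Z-pair* in either of the following cases:

- their source nodes differ and $|T(M)\setminus T(M')|\ge1$, in which case the pair is *separated*;
- their source nodes agree and $|T(M)\setminus T(M')|\ge2$.

**Lemma 1.** *A type that is neither single-source nor multicast has a separated Z-pair. A single-source type with no Z-pair is two-level or all-but-one.*

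*Proof.* Without a separated Z-pair, messages at different nodes have equal sink sets. If there are at least two source nodes, all sink sets are then equal.

For the second claim, all sink sets satisfy $|T\setminus T'|\le1$. If two sizes occur, they are consecutive, and each smaller set lies in each larger one. With just one smaller set, the type is two-level. Otherwise the union of two smaller sets is the only larger set, and the type is all-but-one.

Suppose all sets have one size, and two of them are $B\cup\{a\}$ and $B\cup\{b\}$. Any other set has the form $B\cup\{c\}$ or $(B\setminus\{i\})\cup\{a,b\}$. Sets of these two forms differ in two elements, so only one form occurs. The first gives a two-level type and the second an all-but-one type. ∎

### B. Types with Tight Cut-Set Bounds

The following is essentially known [3]–[5]. We recall the argument because the next case builds on it.

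**Proposition 1.** *Linear codes achieve the cut-set bound for multicast types, two-level types, and all-but-one types of order at most two.*

*Proof.* For multicast, see [4]. For the other types we may assume integer capacities and rates: scale up, round capacities up, and round rates down. Split each edge into unit edges.

Let $v_0$ hold a vector in $V=\mathbb F^{R_\Sigma}$, where $\mathbb F$ is a large field of characteristic 2, and choose generic coding coefficients. Let $K_t\subseteq V$ be the kernel of what sink $t$ receives. By [4], for each set $B$ of sinks, the codimension of $\bigcap_{t\in B}K_t$ is the smaller of $R_\Sigma$ and the minimum cut from $v_0$ to $B$. In particular, $K_t=0$ if $t$ wants everything.

For a two-level type, the cut-set bound gives one flow that delivers to each remaining sink its demanded rate. Generically, these sinks therefore receive the required numbers of jointly independent linear forms. Use those forms as message coordinates.

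For an all-but-one type with omitted sinks $t_1,\dots,t_k$, merge messages so that $M_i$ omits $t_i$ and $M_0$ omits no sink. The cut-set bound gives $\dim K_{t_i}\le R_i$. If the sum of the $K_{t_i}$ is direct, write $V=\bigoplus_jV_j$ with $\dim V_j=R_j$ and $V_i\supseteq K_{t_i}$, and place $M_j$ in $V_j$. Then every sink decodes. For $k\le2$ the sum is direct, because two sinks together want everything. ∎

### C. All-But-One Types of Order Three

Let $\ell_1,\ell_2,\ell_3$ be the nonzero vectors of $\mathbb F_2^2$. A *labeling* assigns a subspace $P_v\subseteq\mathbb F_2^2$ to each node, with $\ell_i\in P_{t_i}$. Its cost is
$$c(P)=\sum_{e=(u,v)}C_e\dim\big(P_v/(P_u\cap P_v)\big).$$

**Proposition 2.** *For an all-but-one type of order three, $\mathcal R$ is given by the cut-set bound together with*
$$2R_\Sigma\le c(P)\quad\text{for all labelings with }P_{v_0}=0.\tag{1}$$
*Linear codes achieve this region.*

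*Proof. Converse.* Reveal the edge values in topological order. Let $A_i$ collect the revealed values on edges whose head has a label containing $\ell_i$. Let $Z$ collect those whose head has label $\mathbb F_2^2$. Put $\Phi=\sum_iH(A_i)-H(Z)$.

Suppose $W$ is revealed on $e=(u,v)$. If $\ell_i\in P_u$, then $W$ is a function of $A_i$. The increase in $\Phi$ is

- $0$, if $P_v=0$;
- $H(W|A_i)$, if $P_v=\langle\ell_i\rangle$;
- $\sum_iH(W|A_i)-H(W|Z)$, if $P_v=\mathbb F_2^2$.

Since $H(W|A_i)\le H(W|Z)\le nC_e$, the increase is at most $nC_e\dim(P_v/(P_u\cap P_v))$ in every case. At the end, Fano's and Shearer's inequalities give
$$nc(P)\ge2H(Z)+\sum_{i=1}^3H\big((M_j)_{j\ne i}\,|\,Z\big)-o(n)\ge2nR_\Sigma-o(n).$$

*Achievability.* Work as in Proposition 1, and delete any edges into $v_0$. Every labeling satisfies
$$(2-\dim P_{v_0})R_\Sigma\le c(P).\tag{2}$$
Indeed, if $P_{v_0}$ is a line, the nodes with $P_v\subseteq P_{v_0}$ form a cut that excludes two of the $t_i$, and each unit edge leaving it costs at least one.

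We use the following form of the Iwata–Murota theorem [16]. Let $A_{\gamma\beta}$ be $2\times2$ matrices over $\mathbb F_2$ and let $x_{\gamma\beta}$ be distinct indeterminates. The block matrix $(x_{\gamma\beta}A_{\gamma\beta})$ has full column rank if, for all subspaces $Y_\beta\subseteq\mathbb F_2^2$,
$$\sum_\beta\dim Y_\beta\le\sum_\gamma\dim\sum_\beta A_{\gamma\beta}Y_\beta.\tag{3}$$

Regard the $R_\Sigma$ source symbols as virtual edges into $v_0$. Give every real or virtual edge $\beta$ an unknown linear form $w_\beta$ on the plane. For each real edge $e=(u,v)$ impose
$$x_ew_e=\sum_{\beta\in\mathrm{In}(u)}x_{e\beta}w_\beta,\qquad\text{and}\qquad x'_ew_e(\ell_i)=0\ \text{ if }v=t_i.$$

To check (3), let $Y'_e=Y_e\cap\ell_i^\perp$ if $e$ enters $t_i$, and $Y'_\beta=Y_\beta$ otherwise. Put $Z_v=\sum_{\beta\in\mathrm{In}(v)}Y'_\beta$. Then $P_v=Z_v^\perp$ is a labeling. Since $Y'_e\subseteq Z_v$, the equations of $e$ contribute to the right side of (3) at least
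$$\dim(Y'_e+Z_u)+\dim Y_e-\dim Y'_e\ \ge\ \dim Y_e+\dim\big((Z_v+Z_u)/Z_v\big).$$
The last term is the cost of $e$. The virtual edges contribute at most $(2-\dim P_{v_0})R_\Sigma$ to the left side. So (2) implies (3), and the generic system has only the zero solution.

Use the coding coefficients $x_{e\beta}/x_e$. A relation $k_1+k_2+k_3=0$ with $k_i\in K_{t_i}$ defines a linear map $\ell_i\mapsto k_i$. Composing it with the linear forms carried by the edges gives a solution of the system, so the relation is trivial. The kernels therefore have a direct sum, and we finish as in Proposition 1. ∎

### D. All-But-One Types of Order Four or More

Now let $\ell_1,\ell_2,\ell_3$ be the standard basis of $\mathbb Z^3$, and let $\ell_4=\ell_1+\ell_2+\ell_3$. Any three of these vectors form a basis.

Consider an additive code whose source holds an element of a group $V$. We identify each edge with the homomorphism on $V$ that it carries, and write $K_i$ for the kernel at $t_i$. A *probe* is a homomorphism $\varphi:\mathbb Z^3\to V$ with $\varphi(\ell_i)\in K_i$ for $i=1,\dots,4$. Probes correspond to relations $k_1+k_2+k_3=k_4$ with $k_i\in K_i$.

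The vectors $\ell_i$ are called *constructible*. Recursively, $z$ is constructible if there are constructible $a,b,c,d$ and a basis $(z,z',z'')$ of $\mathbb Z^3$ with
$$\langle a,b\rangle=\langle z,z'\rangle,\qquad\langle c,d\rangle=\langle z,z''\rangle.$$
Starting from $u_0=\ell_3$, the table shows that $u_h=(h,0,1)$ is constructible for every $h\ge0$.

| $z$ | $a,b$ | $c,d$ | $z',z''$ |
|---|---|---|---|
| $g=(1,1,0)$ | $\ell_1,\ell_2$ | $\ell_3,\ell_4$ | $\ell_1,\ell_3$ |
| $u_h+g$ | $u_h,g$ | $\ell_4,\ell_1$ | $g,\ell_1$ |
| $u_{h+1}$ | $u_h+g,\ell_2$ | $\ell_1,\ell_3$ | $\ell_2,\ell_1$ |

For an edge $f$ of capacity $C$, define a subnetwork $\Gamma_z(f)$ recursively. If $z=\ell_i$, sink $t_i$ sees $f$. Otherwise add an edge $y$ from $v_0$ and an edge $f'$ computed from $(f,y)$, both of capacity $C$, and attach
$$\Gamma_a(y),\quad\Gamma_b(y),\quad\Gamma_c(f'),\quad\Gamma_d(f').$$
Let $m(z)$ be the total number of edges added at $v_0$. In the *standard code* over a field, each $y$ carries a fresh source coordinate and $f'=f+y$.

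Say that $\varphi:\mathbb Z^3\to V$ *passes* $\Gamma_z(f)$ if, for each $i$, every edge that $t_i$ sees in it vanishes at $\varphi(\ell_i)$.

**Lemma 2.**

*(a) In any additive code, the homomorphisms $\varphi$ with $f(\varphi(z))=0$ have a subgroup of index at most $2^{3m(z)nC}$ whose members pass $\Gamma_z(f)$.*

*(b) In the standard code, given $f\circ\varphi$, the fresh coordinates of $\varphi$ can be chosen so that it passes if and only if $f(\varphi(z))=0$. The choice is unique.*

*Proof.* Use induction on the construction of $z$.

(a) Impose $y(\varphi(z))=y(\varphi(z'))=f'(\varphi(z''))=0$, at index at most $2^{3nC}$. Then $f'(\varphi(z))=0$, since both inputs of $f'$ vanish there. So $y\circ\varphi$ vanishes at $a,b$, and $f'\circ\varphi$ vanishes at $c,d$. Apply the inductive hypothesis four times.

(b) By induction, the requirement is that $y\circ\varphi$ vanish at $z,z'$ and that $(f+y)\circ\varphi$ vanish at $z,z''$. This is solvable exactly when $f(\varphi(z))=0$, and it determines $y\circ\varphi$ on a basis. ∎

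Choose primes $q>6^8$ and $3q<p<6q$. Put $z=(p+1,0,1)$ and $m=m(z)$. The network $\mathcal N_4$ consists of the following parts.

- Eight edges of capacity $\log p$ leave $v_0$. Each of $t_1,t_2,t_3$ sees two of them, $t_4$ sees one, and the last is called $f$.
- An edge $\tilde f$ of capacity $\log q$ is computed from $f$.
- The subnetworks $\Gamma_z(f)$ and $\Gamma_z(\tilde f)$ are attached.

Sink $t_i$ wants the three messages $M_j$, $j\in\{1,\dots,4\}\setminus\{i\}$. Let $\mathcal I_i$ be the edges that it sees, and put $\Theta=8\log p+3m\log(pq)$.

**Lemma 3.** *Suppose $v_0$ holds $U=(U_1,\dots,U_4)$, uniform on a subgroup $V$ of a product of four finite abelian groups. Every additive code on $\mathcal N_4$ satisfies*
$$3H(U)\le n\Theta+\sum_{i\ne j}H(U_j|\mathcal I_i).\tag{4}$$

*Proof.* There are $|V|^3$ homomorphisms $\mathbb Z^3\to V$. Require each of the seven direct edges to vanish at $\varphi(\ell_i)$, where $t_i$ is its sink, and require $f(\varphi(z))=0$. Then $\tilde f(\varphi(z))=0$ too. Lemma 2(a) leaves at least $|V|^32^{-n\Theta}$ probes.

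The $j$th component of a probe is determined by its values at the three $\ell_i$ with $i\ne j$. The value at $\ell_i$ lies in the $j$th projection of $K_i$, which has $2^{H(U_j|\mathcal I_i)}$ elements. Comparing the two counts gives (4). ∎

**Lemma 4.** *The network $\mathcal N_4$ has a zero-error code of blocklength one with $3R_\Sigma>\Theta$.*

*Proof. First stage.* Let $V=\mathbb F_p^3\oplus\mathbb F_p^m$, with first coordinates $x_1,x_2,x_3$. For $i\le3$, send $t_i$ the two $x_j$ with $j\ne i$. Send $x_1-x_2$ to $t_4$. Put $f=x_1+x_2-x_3$, and run the standard code on $\Gamma_z(f)$.

The $\mathbb F_p^3$-part of a probe has the form $\ell_i\mapsto a_i\ell_i$ for $i\le3$. By Lemma 2(b), the probes correspond to the solutions of
$$a_1=a_2,\qquad(p+1)a_1=a_3.$$
They are therefore the multiples of the probe $\varphi$ with $a_1=a_2=a_3=1$. We view $\varphi$ as a linear map on $\mathbb F_p^3$.

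Since $f(\varphi(\ell_i))=\pm1$, we have $K_i=\langle\varphi(\ell_i)\rangle\oplus K'_i$, where $K'_i=K_i\cap\ker f$.

The sum $\operatorname{im}\varphi+K'_1+\dots+K'_4$ is direct. Indeed, a relation $\varphi(\xi)+\sum_ik'_i=0$ gives a probe with values $\xi_i\varphi(\ell_i)+k'_i$ for $i\le3$ and $-k'_4$ at $\ell_4$. This probe is a multiple of $\varphi$ whose last value lies in $\ker f$. It is therefore zero, and so are $\xi$ and all the $k'_i$.

As $\operatorname{im}\varphi+\ker f=V$, this sum has a complement $K'_0\subseteq\ker f$. Given $\xi\in\mathbb F_p^3$ and $\mu_j\in K'_j$, the source runs the code on
$$\varphi(\xi)+\mu_0+\mu_1+\dots+\mu_4.$$
Sink $t_i$ then learns $\xi$ modulo $\ell_i$, and every $\mu_j$ with $j\ne i$. The edge $f$ carries exactly $\xi_1+\xi_2-\xi_3$.

*Second stage.* The source also holds a vector in $V'=\mathbb F_q^3\oplus\mathbb F_q^m$, with first part $x'$. It chooses $\xi\in\{0,\dots,q-1\}^3$ to represent $x'$.

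The integers $\xi_j$, $\xi_j-\xi_k$ and $\xi_1+\xi_2-\xi_3$ lie in $(-q,2q)$, so their residues modulo $p$ determine them. Hence $t_i$ knows $x'$ modulo $\ell_i$, and $\tilde f$ can carry $x'_1+x'_2-x'_3\in\mathbb F_q$. Run the standard code over $\mathbb F_q$ on $\Gamma_z(\tilde f)$.

Each sink now knows a linear function on $V'$, with kernel $K''_i$, say. The $\mathbb F_q^3$-part of a probe for these kernels preserves all four lines $\langle\ell_i\rangle$, so it is a scalar $a$. Lemma 2(b) gives $(p+1)a-a=0$ in $\mathbb F_q$. Thus $a=0$, and the probe is zero. Consequently $V'=K''_0\oplus K''_1\oplus\dots\oplus K''_4$ for some $K''_0$, and $t_i$ learns every component except the $i$th.

Let $M_j$ range over $K'_j\times K''_j$, and append the components of index 0 to $M_1$. Every sink decodes, and $R_\Sigma=m\log p+(m+3)\log q$. Therefore
$$3R_\Sigma-\Theta=9\log q-8\log p>\log q-8\log6>0.\qquad∎$$

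**Proposition 3.** *Every all-but-one type of order at least four has a network on which additive codes do not achieve $\mathcal R$.*

*Proof.* Put four omitted sinks in $\mathcal N_4$ and give all other sinks large links from $v_0$. Group the messages into $M_1,\dots,M_4$ by the sink they omit, adding the remaining messages to $M_1$. By (4) and Fano's inequality, additive codes have $3R_\Sigma\le\Theta$. Lemma 4 exceeds this. ∎

### E. Types with a Z-Pair

We next show that a Z-pair can check many entropy conditions at once. The main point is that the rate loss bounds the *sum* of the violations.

A *scheme* is a finite list of finite random variables. It begins with independent uniform *inputs* $U=(U_j)$, some of which are *marked*. Each later variable is a function of specified earlier ones, its *parents*. Each variable has a capacity at least equal to its entropy, with equality for inputs. Put $r=H(U)$.

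A *test* is a list of triples $(Z_i,\mathcal I_i,\mathcal J_i)$. Here $\mathcal I_i$ and $\mathcal J_i$ are sets of variables of the scheme, and each of the two sets determines $Z_i$. Put
$$\rho_i=H(Z_i),\qquad\sigma=\sum_i\rho_i-H\big((Z_i)_i\big).$$

An *imitation* is another list of random variables with the same names. Each non-input is some function of its parents, and each variable has entropy at most $n$ times its capacity. From here on, information quantities of imitations and of blocklength-$n$ codes are divided by $n$.

**Lemma 5.** *Fix a type with a Z-pair, a scheme, and finitely many tests. There are a network of that type, with an edge of the given capacity for each variable of the scheme, and a point $\mathbf R\in\mathcal R$ with the following property.*

*Let $\varepsilon>0$. Take any code with rates at least $\mathbf R-(\varepsilon/3)\mathbf 1$, large enough blocklength, and small enough error probability. Those edges carry an imitation, and there is a random variable $\Lambda$ with*
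$$H(U|\Lambda)\ge r-2\varepsilon,\tag{5}$$
$$\sum_i\big(\rho_i-I(\mathcal I_i;\mathcal J_i|\Lambda)\big)^+\le5\varepsilon+\sigma\quad\text{for each test}.\tag{6}$$
*If the pair is separated, there is also a variable $Q$, given which the marked inputs are exactly independent of the unmarked inputs, with*
$$H(U|Q,\Lambda)\ge r-4\varepsilon.\tag{7}$$
*These conclusions about codes remain true after the edge of a non-input variable is deleted.*

*Proof. Construction.* Let $(M,M')$ be the pair. Choose $t\in T(M)\setminus T(M')$ and $t'\in T(M')$. Let $b$ be the source node of $M'$.

If the pair is separated, let $a$ be the source node of $M$. Otherwise, let $a$ be a relay fed by one edge from $b$, of capacity $R_M$ as defined below. In that case a second sink $t''\in T(M)\setminus T(M')$ sees only this edge. In both cases let $\Xi$ be everything that $a$ holds.

An unmarked input is an edge from $b$. For a marked input $U_j$, node $b$ sends an edge $Q_j$. Then $U_j$ is computed from $(\Xi,Q_j)$, and an edge $O_j$ is computed from $(U_j,Q_j)$. These three edges have equal capacity. Every other variable of the scheme is computed from its parents.

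Each test receives one layer. The layers are placed in sequence, with $U$ as the output of layer zero. A layer has these edges:

- $Z_i^1$, computed from $\Xi$ and the previous output;
- $Z_i^2$, computed from $(\Xi,Z_i^1)$;
- $O_i^1$, computed from $(Z_i^1,\mathcal I_i)$;
- $O_i^2$, computed from $(Z_i^2,\mathcal J_i)$;
- one remainder edge, computed from $\Xi$ and the previous output.

The first four have capacity $\rho_i$. The remainder has capacity $H(U|(Z_i)_i)$, evaluated in the scheme. The output of the layer is $(Z_i^2)_i$ together with the remainder, and has total capacity $r+\sigma$.

Sink $t$ sees the tuple $O$ of all the $O$-edges, and $R_M$ is their total capacity. Sink $t'$ sees $\Xi$ and the last output, and $R_{M'}=r$. All other messages have rate zero. All other sinks get large links from the source nodes.

*Achievability.* Run the scheme on a long block of independent copies, compressing each variable. Let $\Xi=M$, split into one additive key for each $O$-edge. Split $M'$ among the $Q_j$ and the unmarked inputs, and let each marked $U_j$ be $Q_j$ plus its key.

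Let $Z_i^1$ and $Z_i^2$ be the compressed $Z_i$ plus their respective keys. The remainder describes $U$ given $(Z_i)_i$. Each $O$-edge can then carry its key, so $t$ decodes $M$. Each output together with $\Xi$ determines $U$, so $t'$ decodes $M'$. The compression overhead and the error probability vanish, so $\mathbf R\in\mathcal R$.

*Converse.* Fano's inequality gives
$$I(\Xi;O)\ge R_M-\varepsilon,\qquad H(\text{last output}\,|\,\Xi)\ge r-\varepsilon.$$
If the pair is not separated, the first bound holds because $M$ is decoded both from $\Xi$ and from $O$. The second holds because $\Xi$ and the last output decode both messages, while $H(\Xi)\le R_M$.

It follows that $H(O|\Xi)\le\varepsilon$. Put $\Lambda=(\Xi,O)$. Given $\Xi$, each output determines the next. So every output, including $U$, has entropy at least $r-2\varepsilon$ given $\Lambda$. This proves (5), and in each layer it gives
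$$\sum_i\big(\rho_i-H(Z_i^2|\Lambda)\big)\le2\varepsilon+\sigma.$$

By (5), $I(U;\Lambda)\le2\varepsilon$, so $H(O|U)\ge R_M-3\varepsilon$. Moreover,
$$H(Z_i^2|\mathcal I_i,\Lambda)\le H(Z_i^1|\mathcal I_i,O_i^1)\le\rho_i-H(O_i^1|U),$$
$$H(Z_i^2|\mathcal J_i,\Lambda)\le H(Z_i^2|\mathcal J_i,O_i^2)\le\rho_i-H(O_i^2|U).$$
The right sides are nonnegative and sum to at most $3\varepsilon$. Now (6) follows from
$$I(\mathcal I_i;\mathcal J_i|\Lambda)\ge H(Z_i^2|\Lambda)-H(Z_i^2|\mathcal I_i,\Lambda)-H(Z_i^2|\mathcal J_i,\Lambda).$$

Suppose the pair is separated, and put $Q=(Q_j)$. Given $Q$, the marked inputs $U'$ depend only on $\Xi$, and the unmarked inputs $U''$ depend only on the messages at $b$. They are therefore independent given $Q$. Let $r'$ and $r''$ be their total capacities.

Since $\Xi$ is independent of $Q$, we have $H(O|Q)\ge I(\Xi;O)\ge R_M-\varepsilon$. Hence
$$H(U'|Q)\ge H((O_j)_j|Q)\ge r'-\varepsilon.$$
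Also $H(U'',Q)\ge H(U|\Xi)\ge r-\varepsilon$, so $H(U''|Q)\ge r''-\varepsilon$. Thus $I(U;Q)\le2\varepsilon$.

Every variable of the imitation is a function of $U$. We may therefore redraw $Q$ so that it is conditionally independent of $\Lambda$ given $U$, keeping the law of $(U,Q)$. Then $I(U;Q|\Lambda)\le2\varepsilon$, which gives (7). ∎

**Proposition 4.** *Every type with a Z-pair has a network on which additive codes do not achieve $\mathcal R$.*

For separated pairs and linear codes, compare [8].

*Proof.* Take the code of Lemma 4 as the scheme, with its four messages as unmarked inputs. Then $3r>\Theta$. Use three tests, each with $\sigma=0$, that together contain the twelve triples $(U_j,\{U_j\},\mathcal I_i)$ with $i\ne j$.

By (5) and (6), $H(U_j|\mathcal I_i)\le7\varepsilon$. For an additive code, (4) then gives $3(r-2\varepsilon)\le\Theta+84\varepsilon$. This is false for small $\varepsilon$. ∎

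### F. Removing an Edge When a Z-Pair Is Separated

The inequality of [17] states that, for any five finite random variables,
$$I(c;d)\le\Delta(c,d;a,b)+I(c;d|E)+I(E;c|d)+I(E;d|c).$$
By the chain rule, this is equivalent to
$$I(E;c,d)\le2I(E;c|d)+2I(E;d|c)+\Delta(c,d;a,b).\tag{8}$$
It also holds with every term conditioned on a further variable. We apply it to the following variables, which are constructed in Appendix A.

**Lemma 6.** *For every large multiple $\nu$ of 4 there are an integer $L$, with $\lambda=\log L$ of order $\nu$, and the following finite random variables:*

- *independent uniform variables $X,Y,\omega$;*
- *a function $\chi\in\mathbb Z_L$ of $(X,Y)$, a function $P$ of $Y$, and a function $V=\psi(P,\chi)$;*
- *functions $A,B,A',B'$ of $(X,Y,\omega)$.*

*They satisfy $H(V)\ge1.1\lambda$ and*
$$H(\chi)\ge I(X;Y|\chi)\ge\lambda-O(\log\nu),$$
$$\Delta(X,Y;A,B\,|\,\chi)=O(\log\nu),\qquad\Delta(P,V;A',B')=O(\log\nu).$$

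**Proposition 5.** *A type with a separated Z-pair does not have the edge removal property with any constant $\kappa$.*

The network contains $K$ copies of these variables, and one edge carries the sum of the $\chi_i$. This lets the $i$th copy recover $\chi_i$ from the other copies. Without the edge, one use of (8) shows that the other copies reveal almost nothing about $(X_i,Y_i)$. A second use shows that they must reveal something.

*Proof. The scheme.* Take $K$ independent copies of the ten variables of Lemma 6, and call them the *local* variables. The inputs are $X_i,Y_i,\omega_i$, with the $X_i$ marked. Write $U^{(i)}=(X_i,Y_i,\omega_i)$. The parents of $\chi_i,P_i,V_i$ are $(X_i,Y_i)$. The parents of $A_i,B_i,A'_i,B'_i$ are $U^{(i)}$. Add these variables:

| Variable | Value | Parents |
|---|---|---|
| $W_{T,i}$, for each set $T$ of local names | the tuple $T_i$ | $U^{(i)}$ |
| $F_i$ | $\sum_{j<i}\chi_j$ | $X_{<i},Y_{<i}$ |
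| $G_i$ | $\sum_{j>i}\chi_j$ | $X_{>i},Y_{>i}$ |
| $w$ | $\sum_j\chi_j$ | all inputs |
| $w'$ | $w$ | $w$ |
| $S_i$ | $w'-F_i-G_i=\chi_i$ | $w',F_i,G_i$ |
| $\hat V_i$ | $\psi(P_i,S_i)=V_i$ | $P_i,S_i$ |

Each capacity equals the entropy of its variable. Use the following tests, each indexed by $i=1,\dots,K$:

1. $(T_i,T_i,T_i)$, for each $T$;
2. $(v_i,\{v_i\},\{W_{T,i}\})$, for each $T$ and each $v\in T$;
3. $(V_i,\{V_i\},\{\hat V_i\})$;
4. $(G_i,\{G_i\},\{F_i,\chi_i,w\})$;
5. $(F_i,\{F_i\},\{G_i,\chi_i,w\})$.

Tests 1–3 have $\sigma=0$. Tests 4 and 5 have $\sigma\le K(\lambda-H(\chi))=O(K\log\nu)$.

Apply Lemma 5, and delete the edge $w'$, whose capacity is $\delta\le\lambda$. Suppose the edge removal property holds with constant $\kappa>0$. We then obtain an imitation satisfying (5)–(7) with $\varepsilon=4\kappa\lambda$, in which $S_i$ is a function of $(F_i,G_i)$ alone.

All variables below belong to this imitation. Write $f_i\lesssim g_i$ if the average of $f_i-g_i$ over $i$ is at most an absolute constant times
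$$\eta=(\varepsilon+\lambda)/K+\log\nu.$$

*Step 1: consequences of the tests.* Let $\Pi=(Q,\Lambda,w)$. By (7), $H(U|\Pi)\ge r-4\varepsilon-\lambda$, while the entropies of the inputs sum to at most $r$. Write $\mathbf X=(X_i)_i$ and $\mathbf Y=(Y_i)_i$. The chain rule, in three different orders, gives
$$I(U^{(i)};\Lambda)\lesssim0,\quad I(X_i;\Pi,X_{<i},\mathbf Y)\lesssim0,\quad I(Y_i;\Pi,Y_{>i},\mathbf X)\lesssim0.\tag{9}$$

For every $T$, the average of $H(T_i)$ is within $O(\eta)$ of its value in the scheme. Test 1 gives the lower bound. Test 2 and (9) give the upper bound, since
$$H(T_i)\le I(U^{(i)};\Lambda)+H(W_{T,i})+\sum_{v\in T}H(v_i|W_{T,i},\Lambda).$$
So the estimates of Lemma 6 hold on average, up to $O(\eta)$. Tests 3–5 give
$$H(\hat V_i|V_i,\Lambda)\lesssim0,\qquad1.1\lambda\lesssim H(\hat V_i),\tag{10}$$
$$H(G_i|F_i,\chi_i,\Pi)\lesssim0,\qquad H(F_i|G_i,\chi_i,\Pi)\lesssim0.\tag{11}$$

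*Step 2: the other copies reveal almost nothing.* Put
$$E_i=(Q,X_{<i},Y_{>i},F_i,G_i).$$
Given $(Q,X_{<i},Y_{>i})$, the vectors $\mathbf X$ and $\mathbf Y$ are independent, $G_i$ is a function of $\mathbf X$, and $F_i$ is a function of $\mathbf Y$. Hence
$$I(X_i;Y_i|E_i)=0.\tag{12}$$

Apart from $G_i$, the tuple $E_i$ is a function of $(\Pi,X_{<i},\mathbf Y)$. Also $\chi_i$ is a function of $(X_i,Y_i)$. So (9) and (11) give
$$I(E_i;X_i|Y_i,\chi_i)\le I(X_i;\Pi,X_{<i},\mathbf Y)+H(G_i|F_i,\chi_i,\Pi)\lesssim0.$$
Symmetrically, $I(E_i;Y_i|X_i,\chi_i)\lesssim0$. Inequality (8), conditioned on $\chi_i$, yields
$$I(E_i;X_i,Y_i|\chi_i)\lesssim0.\tag{13}$$
Using (13) and then (12),
$$\lambda\lesssim I(X_i;Y_i|\chi_i)\lesssim I(X_i;Y_i|\chi_i,E_i)\le H(\chi_i|E_i).$$
As $H(\chi_i)\le\lambda$, this says that $I(E_i;\chi_i)\lesssim0$. Adding (13) gives
$$I(E_i;X_i,Y_i)\lesssim0.\tag{14}$$

*Step 3: the contradiction.* Because $w'$ is deleted, $\hat V_i$ is a function of $(P_i,E_i)$. Since $P_i$ and $V_i$ are functions of $(X_i,Y_i)$, (14) gives $I(\hat V_i;V_i|P_i)\lesssim0$. By (9) and (10),
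$$I(\hat V_i;P_i|V_i)\le I(U^{(i)};\Lambda)+H(\hat V_i|V_i,\Lambda)\lesssim0.$$
Apply (8) with $(c,d,a,b,E)=(P_i,V_i,A'_i,B'_i,\hat V_i)$. This gives $I(\hat V_i;P_i)\lesssim0$.

On the other hand, $H(\hat V_i|P_i)\le H(S_i)\le\lambda$. So (10) gives $0.1\lambda\lesssim I(\hat V_i;P_i)$. Hence, for an absolute constant $C$,
$$0.1\lambda\le C\big((4\kappa+1)\lambda/K+\log\nu\big).$$
This is false once $\nu$ and $K$ are large. ∎

### G. Main Result

**Theorem 1.** *Fix a finite demand type, and consider all acyclic error-free networks of that type under vanishing error probability.*

*(a) If the type is single-source or multicast, it has the edge removal property with constant 1. Otherwise it does not have the property with any constant.*

*(b) Linear codes achieve the capacity region of every such network if and only if the type is multicast, two-level, or all-but-one of order at most three. For every other type, even additive codes fall short on some network.*

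*(c) The cut-set bound is tight on every such network if and only if the type is multicast, two-level, or all-but-one of order at most two.*

*Proof.* (a) The positive statement is in [2] and [1, Sections V-A and V-C]. The negative statement follows from Lemma 1 and Proposition 5.

(b) Propositions 1 and 2 give sufficiency. By Lemma 1, every other type has a Z-pair or is all-but-one of order at least four. Apply Proposition 4 or Proposition 3.

(c) Proposition 1 gives sufficiency. A type whose cut-set bound is always tight has the edge removal property [1], so by (a) only single-source types remain. In the two examples below, unused messages have rate zero and unused sinks get large links from $v_0$.

For a Z-pair, take two unit edges from $v_0$. Let $t$ see one, $t''$ the other, and $t'$ both. The rates $(1,1)$ satisfy the cut-set bound. They are not achievable, because both edges would be asymptotically determined by $M$.

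For an all-but-one type of order at least three, let three omitted sinks see one shared unit edge and one private unit edge each. The rates $R_1=R_2=R_3=1$ satisfy the cut-set bound. Label the head of the shared edge by $\mathbb F_2^2$, and label $t_i$ and the head of its private edge by $\langle\ell_i\rangle$. Label all other nodes by 0. Then (1) would require $6\le5$. ∎

**Corollary 1.** *For every $\kappa$ there are an acyclic two-unicast-Z network, an edge of some capacity $\delta>0$, and $\mathbf R\in\mathcal R$ such that $(\mathbf R-\kappa\delta\mathbf 1)^+$ is not achievable once that edge is deleted.*

Indeed, in the network of Proposition 5 the sink $t'$ sees $M$ directly.

## VI. Conclusion

The demand types for which [1] obtains the edge removal property are the only ones that have it on all acyclic networks, even up to a constant factor. The types solved by linear codes exceed those solved by the cut-set bound by exactly one family, all-but-one of order three.

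The network in Proposition 5 depends on $\kappa$, so the theorem does not decide whether the loss vanishes as $\delta\to0$ on a fixed network. We also do not determine the capacity region of all-but-one types of order four.

## Appendix A: Proof of Lemma 6

Let $a,b$ be independent fair bits, $c=a\wedge b$, and $d=a\vee b$. This is a standard example violating Ingleton's inequality. Given $a$, or given $b$, one of $c,d$ is constant, so $\Delta(c,d;a,b)=0$. Also
$$H(d)=0.811\ldots,\qquad H(d|c)=0.688\ldots,\qquad I(c;d)=0.122\ldots$$

We pass to type classes, as in [20]. Let $\Omega_\nu$ be the set of pairs $(a,b)$ of binary strings of length $\nu$ in which each of the four column patterns occurs $\nu/4$ times. Define $c,d$ coordinatewise.

Coordinate permutations act transitively on $\Omega_\nu$. So each subtuple of $(a,b,c,d)$ has fibers of equal size, and the logarithm of the size of its range is $\nu$ times its single-letter entropy, up to $O(\log\nu)$. This implies the following.

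(∗) If a random element of $\Omega_\nu$ has entropy at least $\log|\Omega_\nu|-O(\log\nu)$, then each subtuple has $\nu$ times its single-letter entropy, up to $O(\log\nu)$. The same holds for conditional entropies.

Let $X$ and $D$ be independent and uniform on the ranges of $c$ and $d$. Call a pair *compatible* if it lies in the range of $(c,d)$. The fraction of compatible pairs is $\theta=2^{-\nu I(c;d)+O(\log\nu)}$. Put $L=\lceil2\nu/\theta\rceil$.

Since $4^\nu(1-\theta)^L<1$, a random choice gives coordinate permutations $\pi_0,\dots,\pi_{L-1}$ such that, for every value of $(X,D)$, some $(\pi_kX,D)$ is compatible. Let $\chi$ be the least such $k$. Use an independent uniform $\omega_1$ to select $(A,B)$ uniformly from the fiber of $(\pi_\chi X,D)$. Then
$$H(A,B|\chi)=H(X,D,\omega_1)-H(\chi)\ge\log(|\Omega_\nu|/\theta)-\log L=\log|\Omega_\nu|-O(\log\nu).$$
By (∗), $I(X;D|\chi)=\lambda-O(\log\nu)$ and $\Delta(X,D;A,B\,|\,\chi)=O(\log\nu)$. Independence of $X$ and $D$ gives $H(\chi)\ge I(X;D|\chi)$.

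At length $\nu'$, each value of $c$ has $h=\binom{3\nu'/4}{\nu'/2}$ compatible values of $d$. Choose the largest multiple $\nu'$ of 4 with $h\le L$. Then $L/h=O(1)$ and $\lambda=\nu'H(d|c)+O(\log\nu)$.

Let $P$ be uniform on the range of $c$ at length $\nu'$, independent of everything so far. Let $V$ be the string compatible with $P$ that has index $\chi\bmod h$. Use an independent uniform $\omega_2$ to select $(A',B')$ uniformly from the fiber of $(P,V)$.

Since $H(\chi\bmod h)\ge\log h-O(\log\nu)$, statement (∗) applies again. It gives $\Delta(P,V;A',B')=O(\log\nu)$ and, for large $\nu$,
$$H(V)=\frac{H(d)}{H(d|c)}\lambda-O(\log\nu)\ge1.1\lambda.$$

Finally, set $Y=(D,P)$ and $\omega=(\omega_1,\omega_2)$. As $P$ is independent of $(X,D,\chi,A,B)$, replacing $D$ by $Y$ changes none of the earlier estimates. ∎
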